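\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\tilde{\mathbb{E}}}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\SA}{SA}

\begin{document}

\title{\textbf{One linear program for all chorded cycle inequalities\\ of the clique partitioning polytope}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $q$-chorded $k$-cycle inequalities induce many facets of the clique partitioning polytope. Polynomial-time separation algorithms have been described for classes that contain the cases $q=2$ and $q=\frac{k-1}{2}$. We prove that the Sherali--Adams relaxation on sets of six nodes, a linear program of size $O(n^6)$, implies these inequalities for all $q$ and $k$ at once. In contrast, deciding whether a given point violates one of them is strongly \textsc{np}-complete. More generally, we prove that a fixed level of the hierarchy implies every valid inequality whose positive coefficients form a graph of maximum degree two. Unless $\textsc{p}=\textsc{np}$, this fails for degree three.
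\end{abstract}

\section{Introduction}

In the \emph{clique partitioning problem}, every pair of $n$ nodes has a real value, and a partition of the nodes is sought for which the total value of the pairs inside its sets is largest. Cutting plane algorithms for this problem rely on valid inequalities for the \emph{clique partitioning polytope} \cite{GW89,GW90}. To use a class of inequalities, such an algorithm must be able to cut off a fractional point that violates a member of the class. Irmai, Naumann and Andres \cite{INA} determine which of the $q$-chorded $k$-cycle inequalities of M\"uller and Schulz \cite{MS} induce facets, and they find facets for every $q\ge2$. This raises the question whether all these facets can be enforced in polynomial time. Their support graphs contain arbitrarily large grids, so arguments based on the treewidth of the support give no polynomial bound.

In this article, we answer this question affirmatively. Consistent distributions on the partitions of any six nodes suffice to imply every chorded cycle inequality (Theorem~\ref{thm:six}). Hence, one can separate and optimize in polynomial time over a class that contains them all. Passing to a larger class is necessary unless $\textsc{p}=\textsc{np}$, as separating the inequalities themselves is \textsc{np}-hard (Theorem~\ref{thm:hard}). We then remove all assumptions on the chords and on the size of the coefficients. One relaxation of polynomial size implies every valid inequality in which each node meets at most two edges with a positive coefficient (Theorem~\ref{thm:exact}).

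\section{Related Work}

The $2$-chorded cycle inequalities are due to Gr\"otschel and Wakabayashi \cite{GW90}. A class containing them is separated in polynomial time in \cite{Mul,CF}, and Letchford \cite{Let} obtains separation algorithms for clique partitioning from simple disjunctions. The case $q=\frac{k-1}{2}$ is studied in \cite{ADIL}, where the algorithm for $q=2$ is adapted to it. The inequalities for general $q$ are introduced in \cite{MS}, and their facets are characterized in \cite{INA}. We are not aware of an earlier polynomial-time method, or a hardness result, for the whole class. The strategy of separating over a larger class is well established. A related example is the treatment of web inequalities for the stable set polytope in \cite{GL}.

We use the hierarchy of Sherali and Adams \cite{SA} in the form in which it is applied to correlation clustering in \cite{CLN}. Its exactness on structures of bounded treewidth is standard \cite{WJ}. We apply this fact to auxiliary nonlinear inequalities, whose width is bounded even though that of the chorded cycle is not.

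Instances whose positive edges form a cycle are considered in \cite{Lan}, with regard to the tightness of the standard relaxation, and in \cite{CJN}, with regard to facets of the multicut dominant. They are related to covering problems with circular matrices. The polyhedra of these problems are described in \cite{BNTT}, building on \cite{BOR,EOSV}. Our inequalities \eqref{eq:family} are a variant of the row family inequalities of \cite{AB}, and the proof of Lemma~\ref{lem:round} adapts the negative cycle argument of \cite{EOSV,BNTT}. These works fix one cyclic order. The relaxations studied here do not depend on a cyclic order and cover all cycles of the complete graph simultaneously.

\section{Preliminaries}

Let $V_n$ be a set of $n$ nodes and $E_n=\binom{V_n}{2}$. For a partition of $V_n$, let $x_{uv}=1$ if $u$ and $v$ are in the same set, and $x_{uv}=0$ otherwise. We put $x_{uu}=1$ and $d_{uv}=1-x_{uv}$. The polytope $\CP_n\subseteq\R^{E_n}$ is the convex hull of these vectors $x$. We call $x\in[0,1]^{E_n}$ \emph{metric} if $d=1-x$ satisfies the triangle inequalities. For a real number $a$, we write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

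\begin{definition}
A \emph{family of level $r$} consists of a probability distribution $P_U$ on the partitions of $U$ for every $U\subseteq V_n$ with $|U|\le r$, such that $P_U$ restricts to $P_T$ whenever $T\subseteq U$. The polytope $\SA^r_n$ consists of all $x$ for which there is such a family that joins every pair $u,v$ with probability $x_{uv}$.
\end{definition}

For fixed $r$, this is a linear program with $O(n^r)$ variables and constraints. We have $\CP_n\subseteq\SA_n^r$, and for $r\ge3$, all points of $\SA^r_n$ are metric. A function on the partitions of $V_n$ is \emph{$r$-local} if it depends only on the restriction to one set of at most $r$ nodes. The following facts are standard. A proof is included in Appendix~\ref{app:rules}.

\begin{lemma}\label{lem:rules}
For every family of level $r$, the following statements hold.
\begin{enumerate}
\item[(a)] There is a linear functional $\E$ on the span of the $r$-local functions that agrees, for each $U$, with the expectation under $P_U$ on functions depending only on $U$.
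\item[(b)] Let $g$ be the indicator of an event on $r'<r$ nodes. If $\E g>0$, then $\varphi\mapsto\E[g\varphi]/\E g$ is the functional of a family of level $r-r'$. If $\E g=0$, then $\E[g\varphi]=0$ for all $(r-r')$-local $\varphi$.
\item[(c)] Let $X$ be a finite set of copies of nodes. Let $B_1,\dots,B_m\subseteq X$ be sets of size at most $r$, called bags, such that the bags containing any given element are consecutive. Let $\varphi$ be a sum of terms that each depend on one bag. If $\varphi\ge0$ for all partitions of $X$, then $\E\varphi\ge0$.
\end{enumerate}
\end{lemma}

We refer to (b) as \emph{conditioning}. We write $\varphi\succeq_r\psi$ if $\varphi-\psi$ is a sum of $r$-local functions and $\E[\varphi-\psi]\ge0$ for every family of level $r$. By (b), such a relation can be multiplied by a non-negative $r'$-local function at the price of $r'$ additional levels.

A \emph{ring} of length $k$ is a map $\pi\colon\Z\to V_n$ of period $k$. We identify a position $a\in\Z$ with its node and write, for any positions $a,b$ (with $a\le b$ in the case of $y$),
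\[
x(a,b)=x_{\pi(a)\pi(b)},\qquad d(a,b)=1-x(a,b),\qquad y(a,b)=\sum_{a\le i<b}d(i,i+1),\qquad N=y(0,k).
\]
For a partition, $N$ is the number of edges of the ring that are cut. We use the triangle inequalities, and their consequence $y(a,b)\succeq_3d(a,b)$, without further mention.

\section{Chorded cycle inequalities}

In this section, we show that six nodes suffice to imply the chorded cycle inequalities, and that separating them exactly is hard.

\begin{definition}[\cite{MS}]
Let $2\le q\le k/2$. The \emph{$q$-chorded $k$-cycle inequality} of a ring through $k$ distinct nodes is
\begin{equation}\label{eq:chorded}
N+\sum_{i=0}^{k-1}x(i,i+q)\ \ge\ \lceil k/q\rceil .
\end{equation}
\end{definition}

For use in Section~\ref{sec:general}, we allow a gap between the end of one chord and the start of the next.

\begin{definition}
Let $2\le q<t$. A \emph{circulant system} on a ring consists of positions $e_i\le f_i\le e_{i+1}$ for $i\in\Z$ such that $e_{i+t}=e_i+k$ and $f_{i+t}=f_i+k$. We put $z_i=x(f_i,e_{i+q})$ and $Z=\sum_{i=0}^{t-1}z_i$.
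\end{definition}

For $t=k$ and $e_i=f_i=i$, inequality \eqref{eq:chorded} reads $N+Z\ge\lceil t/q\rceil$. Summing $y(f_i,e_{i+q})+z_i\succeq_3 1$ over one period gives the weaker bound
\begin{equation}\label{eq:weak}
N+Z\ge t/q\qquad\text{for all metric }x.
\end{equation}

\begin{theorem}\label{thm:six}
Every point of $\SA^6_n$ satisfies all $q$-chorded $k$-cycle inequalities, for all $q$ and $k$. Moreover, $N+Z\succeq_7\lceil t/q\rceil$ for every circulant system.
\end{theorem}

\begin{proof}
We treat an arbitrary circulant system and note that level $6$ suffices if $e_i=f_i$ for all $i$. If $q$ divides $t$, the claim is \eqref{eq:weak}. So let $t=pq+s$ with $0<s<q$. Let $J$ be the largest multiple of $s$ below $q$. The index $j$ ranges over $\{s,2s,\dots,J\}$. Define
\[
b^i_0=1,\qquad b^i_j=x(f_i,e_{i+j}),\qquad R_i=\sum_j(1-b^i_{j-s})\,b^i_j .
\]
We call $j$ a \emph{return} of $b^i$ if $b^i_{j-s}=0$ and $b^i_j=1$. Thus, $R_i$ counts the returns to the set that contains $f_i$. Fix a family of the required level. After shifting indices, we may assume
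\begin{equation}\label{eq:min}
\E R_0\le\E R_i\qquad\text{for all } i .
\end{equation}
Put
\[
\sigma_j=b^0_{j-s}-b^0_j,\qquad h^i_j=d(f_{i+j},f_{i+q}),\qquad \Phi_i=\sum_j\sigma_jb^i_j .
\]
In every partition, the nonzero $\sigma_j$ alternate in sign, starting with $+1$. Also, $\sum_j\sigma_j^-=R_0$ and $\Phi_0=-R_0$.

In the absence of returns, $\Phi_i$ indicates that $b^i$ drops to zero later than $b^0$. We follow this potential once around the ring, in $p$ blocks of $q$ indices. Returns cause an error of $R_0$ in each block. This error is compensated by the returns within the block itself.

\textbf{Crossing the chords.}
The triangle inequality gives $b^{i+q}_j\le h^i_j+z_{i+j}$. Hence $\sigma_jb^{i+q}_j\le\sigma_j^+h^i_j+z_{i+j}$ in every partition. This inequality involves at most six nodes, so
\begin{equation}\label{eq:cross}
\Phi_{i+q}\ \preceq_6\ \sum_j\sigma^+_jh^i_j+\sum_jz_{i+j}.
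\end{equation}

\textbf{Crossing a block.}
Let $Y_i$ be the sum of $d$ over the consecutive pairs of the list
\[
f_i,\ e_{i+s},\ f_{i+s},\ e_{i+2s},\ f_{i+2s},\ \dots,\ e_{i+J},\ f_{i+J},\ e_{i+q},\ f_{i+q}.
\]
Then $Y_i\preceq_3y(f_i,f_{i+q})$. We claim
\begin{equation}\label{eq:block}
\sum_j\sigma_j^+h^i_j-\Phi_i\ \preceq_7\ Y_i-1+z_i+R_0-R_i .
\end{equation}
Regard the list and the positions $f_0,e_s,\dots,e_J$ that define $\sigma$ as disjoint sets of copies, and consider any partition of these copies. The inequality is equivalent to $Y_i+z_i\ge D+R_i+1$, where
\[
D=\sum_{j:\,\sigma_j=1}(h^i_j-b^i_j)+\sum_{j:\,\sigma_j=-1}(b^i_j-1).
\]
Pair every $j'$ with $\sigma_{j'}=-1$ with the preceding index $j$ with $\sigma_j=1$. The pair contributes at most $b^i_{j'}-b^i_j$ to $D$, which is at most the number of returns of $b^i$ in $(j,j']$. At most one index $j^*$ with $\sigma_{j^*}=1$ remains unpaired, and it comes after all pairs. Thus $D\le R_i+1$. Equality requires that $j^*$ exists, that $h^i_{j^*}=1$ and $b^i_{j^*}=0$, and that all returns of $b^i$ precede $j^*$.

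Let $w=e_{i+j}$ for the last return $j$ of $b^i$, and $w=f_i$ if there is none. Then $w$ is in the set of $f_i$, and the part of the list up to $w$ contributes at least $2R_i$ to $Y_i$. The part after $w$ contributes at least $d(w,e_{i+q})=1-z_i$. This settles the case $D\le R_i$. If $D=R_i+1$, the part after $w$ contributes at least $d(w,e_{i+j^*})+d(f_{i+j^*},f_{i+q})=2$, which settles this case as well.

To conclude \eqref{eq:block}, we apply Lemma~\ref{lem:rules}(c). Every bag contains $f_0$, $f_i$ and $f_{i+q}$. For $j=s,2s,\dots,J$ in turn, we take two bags whose further elements are
\[
\{e_{j-s},\,e_{i+j-s},\,f_{i+j-s},\,e_{i+j}\}\qquad\text{and}\qquad\{e_{j-s},\,e_j,\,e_{i+j},\,f_{i+j}\},
\]
omitting $e_0$ and $e_i$ for $j=s$. A last bag has the further elements $f_{i+J}$ and $e_{i+q}$. Each term of \eqref{eq:block} depends on one bag. The bags have at most seven elements. If the system has no gaps, we identify $e_{i+j}$ with $f_{i+j}$, and the bags have at most six elements.

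\textbf{Closing the ring.}
Let $g$ indicate that the positions $f_{-s}\le f_{J-q}\le e_0\le f_0$ are all in the same set. Then $g\succeq_4 1-y(f_{-s},f_0)$. If $g=1$, then $b^{-s}_j=b^0_{j-s}$ and $b^0_J=z_{J-q}$. Therefore,
\[
\sigma_jb^{-s}_j+\sigma_j^-\ \ge\ \sigma_j^+b_j^{-s}\ \ge\ g\sigma_j
\]
in every partition, and at most six nodes are involved. Since $\Phi_{pq}=\Phi_{-s}$, summing over $j$ yields
\begin{equation}\label{eq:close}
\Phi_{pq}-\Phi_0\ \succeq_6\ g\,(1-b^0_J)\ \succeq_6\ 1-y(f_{-s},f_0)-z_{J-q}.
\end{equation}

Now add \eqref{eq:cross} and \eqref{eq:block} for $i=0,q,\dots,(p-1)q$ and compare the result with \eqref{eq:close}. No chord is used twice, because $J-q$ is congruent modulo $t$ to one of $pq,\dots,t-1$. We obtain
\[
\E[N+Z]-p-1\ \ge\ \sum_{l=0}^{p-1}\E[R_{lq}-R_0].
\]
The right-hand side is non-negative by \eqref{eq:min}.
\end{proof}

\begin{corollary}\label{cor:sep}
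There is a polynomial-time algorithm that, given $x\in\mathbb{Q}^{E_n}$, either certifies that $x$ satisfies all chorded cycle inequalities or returns an inequality that is valid for $\CP_n$ and violated by $x$.
\end{corollary}

\begin{proof}
Membership in $\SA^6_n$ is a linear feasibility problem of polynomial size with $x$ on the right-hand side. If it is infeasible, a Farkas certificate gives the inequality.
\end{proof}

\begin{remark}
Four nodes do not suffice. Let $x$ be $\frac12$ on the edges of a $5$-cycle and $0$ on its chords. This point violates \eqref{eq:chorded} for $q=2$. Any four nodes form a path $a,b,c,d$, and choosing the partitions $ab|cd$ and $a|bc|d$ with equal probability shows $x\in\SA^4_5$.
\end{remark}

\begin{theorem}\label{thm:hard}
It is strongly \textsc{np}-complete to decide whether a given metric point violates some chorded cycle inequality. The same holds for the facet-inducing ones.
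\end{theorem}

\begin{proof}
Membership in \textsc{np} is clear. We reduce from the question whether a graph $H$ with at least one edge has a clique of size $q\ge4$. Let $k=q^2+1$, and let $G$ be the slack of \eqref{eq:chorded} on the node set $\Z_k$. By \cite{INA}, $G\ge0$ induces a facet of $\CP_k$ and of every larger clique partitioning polytope. The sufficiency proof in \cite{INA} shows that this facet of $\CP_k$ is affinely spanned by its vertices of the following kind: cut the cycle into intervals, at most three of which have a size other than $q$, and join at most two of the intervals. These vertices can be listed in polynomial time. Let $M$ be their number and $x^\circ$ their average. Let $\hat x_{ij}=(1-\operatorname{dist}(i,j)/q)^+$, with distances measured along the cycle. Then $\hat x$ is metric and $G(\hat x)=\frac1q-1$.

\textbf{Construction.}
We replace each $i\in\Z_k$ by a layer of nodes. For $0\le r,c<q$, layer $rq+c$ has one node for each ordered pair $(a,b)$ of nodes of $H$ such that $a=b$ if $r=c$, and $ab$ is an edge if $r\ne c$. Layer $q^2$ has a single node. Put $\xi_{uv}=1$ if $u,v$ are in layers with equal $r$ and consecutive $c$ and differ in $a$. Put $\xi_{uv}=-1$ if they are in layers with equal $c$ and consecutive $r$ and differ in $b$. We call these pairs \emph{conflicts} and put $\xi_{uv}=0$ otherwise. One node can be chosen from each layer without conflict if and only if $H$ has a clique of size $q$.

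Let $n$ be the number of nodes, $\varepsilon=1/(4nM)$ and $\bar x=(1-\varepsilon)x^\circ+\varepsilon\hat x$. For distinct nodes $u,v$ in layers $i,j$, define
\[
x_{uv}=\bar x_{ij}-\varepsilon(3+\xi_{uv}),\qquad\text{where }\bar x_{ii}=1.
\]
The facet lies in no coordinate hyperplane, so $x^\circ_{ij}\ge1/M$ and $x\ge0$. All distances are increased by between $2\varepsilon$ and $4\varepsilon$, so $x$ is metric. Its entries have a polynomially bounded common denominator.

\textbf{Correctness.}
Let $G'$ be the slack of a $q'$-chorded $k'$-cycle inequality on the $n$ nodes. Replacing each node by its layer gives an affine function $\bar G$ that has integer coefficients and is non-negative on $\CP_k$. We have $|G'(x)-\bar G(\bar x)|\le2n\varepsilon$, as the terms $3\varepsilon$ cancel. By \eqref{eq:weak}, $\bar G(\hat x)\ge\frac1{q'}-1$. If $\bar G(x^\circ)>0$, then
\[
G'(x)\ge(1-\varepsilon)/M-\varepsilon-2n\varepsilon\ge0 .
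\]
So suppose $\bar G(x^\circ)=0$. Then $\bar G=mG$ for an integer $m$. Evaluation at the partition with a single set gives $k'-\lceil k'/q'\rceil=m(q^2-q)$, so $m\ge1$. Evaluation at $\hat x$ gives $m(1-\frac1q)\le1-\frac1{q'}$, so $m=1$ and $q'\ge q$. It follows that $k'\le k$, since $k'\ge q^2+2$ would imply $k'-\lceil k'/q'\rceil>q^2-q$.

As $G$ has $k$ coefficients of each sign, the cycle edges and the chords of $G'$ map bijectively to those of $G$. Thus, the cycle visits the layers in order, once each. For every cycle of this form, with $q'=q$, we have $G'(x)=\varepsilon(\frac1q-1+C)$, where $C$ is the number of its conflicts. This is negative if and only if $C=0$.
\end{proof}

\section{Arbitrary chords and coefficients}\label{sec:general}

In this section, we extend Theorem~\ref{thm:six} to all valid inequalities whose positive coefficients lie on disjoint cycles and paths. We first identify the inequalities that need to be derived.

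Fix a ring. An \emph{arc} is an interval $[u,v]$ with integers $u\le v$, considered up to shifts by multiples of $k$. For a multiset $F$ of arcs, let $x(F)=\sum_{[u,v]\in F}x(u,v)$. The \emph{load} $\ell_i$ is the number of times the arcs of $F$ traverse the edge $[i,i+1]$ modulo $k$. Arcs are \emph{disjoint} if together they have load at most $1$. For integers $p\ge2$ and $q\ge0$, consider the inequality
\begin{equation}\label{eq:family}
sW+x(F)+\sum_{i=0}^{k-1}(\ell_i-q)^+\,d(i,i+1)\ \ge\ 0,\qquad\text{where } W=N-p-1,\quad s=|F|-pq .
\end{equation}
For metric $x$, the last two terms add up to at least $(|F|-qN)^+$. Hence, \eqref{eq:family} holds for metric $x$ in each of the two cases
\begin{equation}\label{eq:trivial}
0\le s\le q\ \text{ and }\ N\notin(p,p+1),\qquad\qquad s\notin(0,q)\ \text{ and }\ p\le N\le p+1 .
\end{equation}

\begin{definition}
A \emph{spiral} with $t$ arcs and $q$ turns is a sequence of arcs $[u_j,v_j]$, $j\in\Z$, with $v_j\le u_{j+1}$, $u_{j+t}=u_j+qk$ and $v_{j+t}=v_j+qk$. We identify it with the multiset of the arcs of one period, whose load is at most $q$. It is \emph{reduced} if $t=pq+s$ with $0<s<q$, no $p+1$ of its arcs are disjoint, and
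\begin{equation}\label{eq:reduced}
u_j+k<v_{j+p}\le u_{j+p+1}<v_j+k\qquad\text{for all }j .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:reduce}
If a metric point violates \eqref{eq:family} with $0\le s\le q$, then it violates \eqref{eq:family} for a reduced spiral with the same $p$ and with parameters $s',q'$ such that $s'\le s$ and $q'-s'\le q-s$.
\end{lemma}

\begin{lemma}\label{lem:extreme}
If $F$ has load at most $q$, where $q\ge1$, and $s\in\{1,q-1\}$, then $sW+x(F)\succeq_70$.
\end{lemma}

\begin{lemma}\label{lem:round}
Consider a ring through $k\ge3$ distinct nodes and a metric point $x$ that satisfies all inequalities \eqref{eq:family} with $0\le s\le q$. Then there is a random partition of these nodes that joins every pair $u,v$ with probability at most $x_{uv}$, with equality for the edges of the ring.
\end{lemma}

The three lemmas are proven in Appendices~\ref{app:reduce} to~\ref{app:round}.

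\begin{theorem}\label{thm:exact}
Let $c\in\R^{E_n}$ be such that every node meets at most two edges of positive value. Then
\[
\max\{c^\top x\mid x\in\SA_n^{40}\}=\max\{c^\top x\mid x\in\CP_n\}.
\]
\end{theorem}

\begin{proof}
For a reduced spiral $F$, write $Z=x(F)$ and $G=sW+Z$. We show below that $G\succeq_{40}0$. This implies the theorem as follows. By Lemma~\ref{lem:reduce}, every $x\in\SA^{40}_n$ satisfies the assumption of Lemma~\ref{lem:round} on every ring. The components of the graph of positive edges are paths and cycles. We close each path with at least three nodes to a cycle and apply Lemma~\ref{lem:round} to every cycle. We join a component with two nodes $u,v$ with probability $x_{uv}$, and we separate distinct components. The expected value of the resulting partition is at least $c^\top x$.

\textbf{Slack.}
Fix a reduced spiral and let
\[
S=\sum_{j=0}^{t-1}\bigl(y(u_j,u_{j+1})-d(u_j,v_j)\bigr)=qN+Z-t=qW+Z+q-s .
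\]
Every summand is non-negative for metric points. For an interval $I=[b,b']$ of length at most $k$, let $\nu(I)$ be the number of the $t$ arcs that start in $[b,b')$ modulo $k$. The starts divide the $q$ translates of $I$ in one period into at most $q+\nu(I)$ parts. Each part lies in one interval $[u_j,u_{j+1}]$. Hence,
\begin{equation}\label{eq:slack}
S\ \succeq_3\ q\,y(b,b')-q-\nu(I).
\end{equation}
We call $I$ \emph{narrow} if every translate of $[b,b')$ by a multiple of $k$ contains at most one $u_j$. In this case, $\nu(I)\le q$.

\textbf{A narrow interval with separated ends.}
Let $I=[b,b']$ be narrow. We claim that $\E G\ge0$ for every family of level $16$ with $\E x(b,b')=0$. To begin with, we consider such a family of level $10$.

Let \emph{turn $m$} consist of the arcs that start in $[b+mk,b+(m+1)k)$. Let $\theta_m+mk$ be its first start and $Z_m$ the sum of $x$ over its arcs. By \eqref{eq:reduced}, $u_{j+p}<u_j+k<u_{j+p+1}$ for all $j$. So every turn is either \emph{short}, with $p$ arcs and $\theta_{m+1}<\theta_m$, or \emph{long}, with $p+1$ arcs and $\theta_{m+1}>\theta_m$. Exactly $s$ of the $q$ turns in a period are long. Divide the cyclic sequence of turns into maximal \emph{runs} of the same type. There are equally many runs of either type, and this number is at most $\min\{s,q-s\}$.

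For a run $\rho$ with turns $m,\dots,m+L-1$, let $Z_\rho$ be the sum of $x$ over its arcs. Let $\alpha\le\beta$ be the two numbers $\min\{\theta_m,b'\}$ and $\min\{\theta_{m+L},b'\}$, and put
\[
\kappa_\rho=x(b,\alpha)-x(b,\beta).
\]
Every $\alpha$ and every $\beta$ is shared by one short and one long run. Thus, the sum of $\kappa_\rho$ over the short runs equals the sum over the long runs. We show
\begin{equation}\label{eq:runs}
\E[\kappa_\rho^+W+Z_\rho]\ge0\ \text{ for short }\rho,\qquad\E[(L-\kappa^+_\rho)W+Z_\rho]\ge0\ \text{ for long }\rho .
\end{equation}
Condition on the partition of $b,\alpha,\beta$, which leaves level $7$. For a short run with $\kappa_\rho\ne1$, there is nothing to show. Three cases remain, in which we shift arcs by multiples of $k$ as convenient.

\begin{itemize}
\item \emph{The run is short and $\kappa_\rho=1$.} Then $x(\alpha,\beta)=0$ and $\alpha<\beta\le b'$, so $\alpha=\theta_{m+L}$. The arcs of the run lie one after another in $[\beta,\alpha+Lk]$. Together with $[\alpha,\beta]$, they form $pL+1$ arcs of load at most $L$. Lemma~\ref{lem:extreme} applies.

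\item \emph{The run is long and $\kappa_\rho=1$.} All arcs of the run but the last lie one after another in $[b,b+Lk]$. These are $pL+L-1$ arcs of load at most $L$. Lemma~\ref{lem:extreme} applies.

\item \emph{The run is long and $\kappa_\rho\ne1$.} We show $\E[W+Z_o]\ge0$ for each turn $o$ of the run. Shift the turn to start at $\theta_o$, and let $[\gamma+k,\eta+k]$ be its last arc. Then $\gamma<b\le\alpha\le\theta_o$ and $\eta\le\theta_{o+1}$. The other $p$ arcs lie in $[\theta_o,\gamma+k]$, so
\[
W+Z_o\ \succeq_3\ y(\gamma,\theta_o)-d(\gamma,\eta)\ \succeq_3\ d(b,\alpha)-d(b,\eta).
\]
If $\eta\le\theta_o$, the first bound suffices. Otherwise, condition also on $x(b,\eta)$. The second bound suffices unless $x(b,\alpha)=1$ and $x(b,\eta)=0$. In that case, $\kappa_\rho\ne1$ gives $x(b,\beta)=1$. Hence $\beta<b'$, so $\beta=\theta_{m+L}\ge\eta$, and $\E y(b,b')\ge\E[d(b,\eta)+d(\eta,\beta)]=2$. As $I$ is narrow, the $p-1$ arcs of the turn other than the first and the last lie in $[b',b+k]$. Thus $\E[N+Z_o]\ge2+(p-1)$, as required.
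\end{itemize}

Let $A$ and $B$ be the sums of $\kappa_\rho^-$ over the short and over the long runs, respectively. Adding \eqref{eq:runs} over all runs gives
\begin{equation}\label{eq:almost}
\E[G+(A-B)W]\ge0 .
\end{equation}
To control the error term, condition on $\kappa_\rho=-1$ for one run. Then $d(b,\alpha)$, $d(\alpha,\beta)$ and $d(\beta,b')$ all equal $1$. By \eqref{eq:slack}, the conditional expectations satisfy $S\ge q$, and hence $qW+Z\ge0$. Together with $Z\ge0$, this shows that they satisfy
\[
G\ge0,\qquad W\le G/s,\qquad -W\le G/(q-s).
\]
With $\chi=\frac12\bigl(\frac As+\frac B{q-s}\bigr)$, these bounds and \eqref{eq:almost} yield
\begin{equation}\label{eq:chi}
\E[\chi G]\ge0\qquad\text{and}\qquad\E[(1+2\chi)G]\ge0 .
\end{equation}
By the bound on the number of runs, both $\chi$ and $1-\chi$ are non-negative combinations of indicators of events on at most three nodes. Conditioning preserves $\E x(b,b')=0$. At level $16$, we may therefore insert two more factors $\chi$ or $1-\chi$ into each expectation in \eqref{eq:chi}. The claim now follows from the identity
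\[
G=(1-\chi)^2\cdot(1+2\chi)G+\chi\bigl(\chi+3(1-\chi)\bigr)\cdot\chi G .
\]

\textbf{Finding such an interval.}
Divide $[0,k]$ from left to right into narrow intervals that are as long as possible. Each but the last contains an arc. As the spiral is reduced, there are at most $p+1$ intervals. Sort the $2t<2(p+1)q$ endpoints of the arcs modulo $k$, and subdivide further at every $(q+1)$-th endpoint. We obtain at most $3(p+1)\le9p/2$ narrow \emph{pieces}, each with at most $q$ endpoints in its interior.

If there are at most $23$ pieces, let $K$ be the whole ring. Otherwise, by averaging, there is a union $K$ of $23$ cyclically consecutive pieces with $\nu(K)\ge23t/(9p/2)\ge5q$. Take a family of level $40$ and condition on the partition of the at most $24$ ends of the pieces in $K$. This leaves level $16$. If the ends of some piece are separated, the claim above gives $\E G\ge0$.

Otherwise, all ends are in the same set. Let $w$ be one of them and $Y=y(K)$. In the rest of the proof, all symbols denote conditional expectations. We have $d(u,w)\le y(I)/2$ for every position $u$ in a piece $I\subseteq K$, and $d(u,w)=0$ at the ends of $I$. We sum $x(u,v)\ge1-d(u,w)-d(v,w)$ over the arcs with both endpoints in $K$.

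If $K$ is the whole ring, this gives $Z\ge t-qN/2$. As $S\ge qN-t$, we get $Z+S/2\ge t/2\ge q$. If not, at most $q$ of the arcs that start in $K$ leave $K$, so $Z\ge\nu(K)-q-qY/2$. With \eqref{eq:slack}, we get $Z+S/2\ge(\nu(K)-3q)/2\ge q$. In both cases $S+Z\ge q$, and therefore
\[
qG=sS+(q-s)Z-s(q-s)\ \ge\ q\min\{s,q-s\}-s(q-s)\ \ge\ 0 .
\]
Averaging over the partitions on which we have conditioned proves $G\succeq_{40}0$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:sep} thus extends to all valid inequalities $c^\top x\le c_0$ with $c$ as in Theorem~\ref{thm:exact}. The degree bound is best possible unless $\textsc{p}=\textsc{np}$. Indeed, the minimum multicut problem is \textsc{np}-hard on stars \cite{GVY}. Replace the center of the star by a path with edges of large positive value, attach one leaf to each node of this path, and give the terminal pairs large negative values. The result is an equivalent clique partitioning instance in which every node meets at most three positive edges.
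\end{remark}

\section{Conclusion}

All chorded cycle facets of the clique partitioning polytope can be enforced in polynomial time, although finding a violated one is \textsc{np}-hard. The same is true of the much larger class of valid inequalities whose positive coefficients form a graph of maximum degree two, as far as enforcing them is concerned. The least level that implies all chorded cycle inequalities is five or six, and we do not know which. We have not tried to minimize the level in Theorem~\ref{thm:exact}. As the linear programs are large, a combinatorial separation algorithm based on \eqref{eq:cross}--\eqref{eq:close} would be of practical interest.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:rules}}\label{app:rules}

(a) For a partition $\Pi$ and $T\subseteq V_n$, let $\Pi_T$ agree with $\Pi$ on $T$ and consist of singletons elsewhere. The function $\varphi_U(\Pi)=\sum_{T\subseteq U}(-1)^{|U\setminus T|}\varphi(\Pi_T)$ depends only on $U$ and is linear in $\varphi$. If $\varphi$ depends only on $U'$, then $\varphi_U=0$ for $U\not\subseteq U'$, and $\varphi=\sum_{U\subseteq U'}\varphi_U$ by M\"obius inversion. So $\E\varphi=\sum_{|U|\le r}\mathbb{E}_{P_U}\varphi_U$ has the required property.

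(b) Let $T$ be the node set of the event. For $|U|\le r-r'$, condition $P_{U\cup T}$ on the event and restrict it to $U$. These distributions are consistent. If the event has probability zero, then $g\varphi$ vanishes almost surely under $P_{U\cup T}$.

(c) The family induces consistent distributions on the partitions of the bags, with copies of the same node always joined. Sample a partition of $B_1$. Then sample a partition of each $B_i$, conditioned on the partition already chosen on $B_i\cap B_{i-1}$. Partitions of two sets that agree on the intersection have a common extension to the union. Thus, we obtain a random partition of $X$ with the prescribed distribution on every bag, and $\E\varphi$ is the expectation of $\varphi$ for this partition. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

By \eqref{eq:trivial}, we have $p<N<p+1$, and every violated inequality \eqref{eq:family} with this $p$ has $0<s<q$. Among the violated inequalities for which $s$ and $q-s$ do not exceed the given values, choose one with $q$ minimal and, subject to this, with the total length of $F$ minimal.

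\textbf{The load is at most $q$.}
Otherwise, some edge $[i,i+1]$ with $\ell_i>q$ is the last edge of an arc. Indeed, take the last edge of a maximal overloaded stretch, or the last edge of any arc if all edges are overloaded. Removing this edge from the arc increases $x(F)$ by at most $d(i,i+1)$ and decreases the last term of \eqref{eq:family} by $d(i,i+1)$. This contradicts the choice of $F$.

\textbf{No $p+1$ arcs are disjoint.}
Suppose $T\subseteq F$ consists of $p+1$ disjoint arcs. Replace $(F,q,s)$ by $(F\setminus T,q-1,s-1)$. The first two terms of \eqref{eq:family} decrease by $W+x(T)$. The new last term is at most the sum of $d$ over the edges not covered by $T$, which is at most $N-(p+1)+x(T)=W+x(T)$. So the new inequality is violated, a contradiction.

\textbf{The arcs form a spiral.}
Add auxiliary arcs of length one until all loads equal $q$. At every position modulo $k$, equally many arcs now start and end. So the arcs decompose into closed walks. An arc of length zero contributes $1$ to $x(F)$ wherever it is placed, and can be moved to any walk. Dropping the auxiliary arcs, we have split $F$ into spirals $F_c$, possibly empty, with $q_c\ge1$ turns and $\sum_cq_c=q$. Let $s_c=|F_c|-pq_c$.

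If $s_c\le0$, deleting $F_c$ and $-s_c$ further arcs gives a violated inequality with the same $s$ and with $q-q_c$ in place of $q$, a contradiction. If $s_c\ge q_c$, the average of $u_{j+p+1}-u_j$ in $F_c$ is $(p+1)q_ck/|F_c|\le k$. Then some $p+1$ consecutive arcs are disjoint, again a contradiction. Hence $0<s_c<q_c$ for all $c$, which implies $s_c\le s$ and $q_c-s_c\le q-s$. The inequality of $F$ is the sum of those of the $F_c$, so one of these is violated. By the minimality of $q$, there is only one spiral.

Finally, $v_{j+p}\le u_j+k$ would make the arcs $j,\dots,j+p$ disjoint. If $u_{j+p+1}\ge v_j+k$, deleting the arcs $j+1,\dots,j+p$ would leave load at most $q-1$ and the same $s$, contradicting minimality. This proves \eqref{eq:reduced}. \qed

\subsection{Proof of Lemma~\ref{lem:extreme}}\label{app:extreme}

By Lemma~\ref{lem:reduce}, it suffices to treat reduced spirals with $s=1$ or $s=q-1$. Consider the gaps $g_j=[v_{j-1},u_j]$. By \eqref{eq:reduced}, $g_{j+p+1}-k$ lies strictly between $g_j$ and $g_{j+1}$. Define
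\[
[e_i,f_i]=g_{-ip}+ik\quad\text{if }t=pq+1,\qquad\qquad[e_i,f_i]=g_{i(p+1)}-ik\quad\text{if }t=(p+1)q-1 .
\]
In both cases, these intervals increase with $i$, and adding $t$ to $i$ shifts them by $k$. The arc $[f_i,e_{i+q}]$ is the arc of the spiral with index $-ip$ or $i(p+1)$, respectively. As the multiplier is coprime to $t$, we obtain a circulant system with $Z=x(F)$. The case $s=1$ thus follows from Theorem~\ref{thm:six}.

Now let $t=(p+1)q-1$. Put $b^i_0=1$ and $b^i_q=0$, and $b^i_j=x(f_i,e_{i+j})$ for all $0<j<q$. Let
\[
R_i=\sum_{j=1}^{q-1}(1-b^i_{j-1})\,b^i_j,\qquad S_i=y(f_i,e_{i+q})-d(f_i,e_{i+q})\succeq_30 .
\]
Fix a family of level $7$ and shift indices so that $\E R_0$ is minimal. For $1\le j\le q$, let $\sigma_j=b^0_{j-1}-b^0_j$. Then $\sum_j\sigma_j=1$ and $\sum_j\sigma_j^-=R_0$. Let $Z_j$ be the sum of the $z_i$ with $0\le i<t$ and $i\equiv j-1$ modulo $q$. It consists of the terms $z_{j-1+lq}$ for $0\le l<p$ and, if $j<q$, the term $z_{j-1+pq}=z_{j-q}$. We claim
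\begin{equation}\label{eq:class}
W+Z_j\ \succeq_3\ \sum_{l=0}^{p-1}S_{j-1+lq}-\sigma_j .
\end{equation}
The first $p$ chords and the interval $[f_{j-q},f_{j-1}]$ are disjoint, and
\[
y(f_{j-q},f_{j-1})\ \succeq_3\ d(f_{j-q},f_0)+1-b^0_{j-1}.
\]
For $j=q$, this gives \eqref{eq:class}. For $j<q$, we use in addition $d(f_{j-q},f_0)+z_{j-q}\succeq_3b^0_j$.

We have $-(1-\sigma_j)\sigma_j=2\sigma_j^-$ and $\sigma_jZ_j\succeq_5-(p+1)\sigma_j^-$. Multiplying \eqref{eq:class} by $1-\sigma_j\ge0$ therefore yields
\[
(q-1)W+Z=\sum_{j=1}^q\bigl((1-\sigma_j)(W+Z_j)+\sigma_jZ_j\bigr)\ \succeq_6\ \sum_{l=0}^{p-1}\sum_{j=1}^q(1-\sigma_j)S_{j-1+lq}-(p-1)R_0 .
\]
The chords with indices $i-1$ and $i$ both contain $[f_i,e_{i+q-1}]$. So, at level $3$, both $S_{i-1}$ and $S_i$ are bounded from below by
\[
y(f_i,e_{i+q-1})-d(f_i,e_{i+q-1})\ \succeq_3\ \sum_{j=1}^{q-1}|b^i_{j-1}-b^i_j|-(1-b^i_{q-1})=2R_i .
\]
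We keep only the terms $j=1,2$ of the double sum and note that $(1-\sigma_1)+(1-\sigma_2)=1+b^0_2\ge1$. It follows that
\[
\E[(q-1)W+Z]\ \ge\ 2\sum_{l=0}^{p-1}\E R_{lq+1}-(p-1)\E R_0\ \ge\ 0 .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

We first assume $N\ge2$. Let $p=\lfloor N\rfloor$, $\lambda=N-p$ and $\mu=1-\lambda$. For an arc $a=[u,v]$, write $x(a)=x(u,v)$ and $y(a)=y(u,v)$. For weights $w$ on the edges of the ring, let $w(a)$ be their sum along $a$.

\textbf{Splitting the edge lengths.}
We seek weights $w,w'\ge0$ with $w+w'=d$ on the ring, with totals $p\mu$ and $(p+1)\lambda$, and with
\begin{equation}\label{eq:split}
w(a)\ge\mu-x(a),\qquad w'(a)\ge\lambda-x(a)\qquad\text{for all arcs }a .
\end{equation}
If $\lambda=0$, take $w=d$. Otherwise, write $w=\mu d-\delta$ and $w'=\lambda d+\delta$. We then need $\delta$ to have total $\mu\lambda$ and to satisfy
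\[
\delta(a)\le\mu y(a)-(\mu-x(a))^+,\qquad-\delta(a)\le\lambda y(a)-(\lambda-x(a))^+ .
\]
These are difference constraints on the partial sums of $\delta$. They are feasible if every closed walk on the ring with winding number $q\in\Z$ has cost at least $q\mu\lambda$, where costs are defined as follows. Traversing an edge costs $\mu d$ forward and $\lambda d$ backward. A walk may also traverse an arc $a$ in one \emph{jump}, with a discount of $\mu-x(a)$ forward or $\lambda-x(a)$ backward. All costs are non-negative as $y(a)\ge1-x(a)$, so only $q\ge1$ matters. Before discounts, the cost is $q\mu N+B$, where $B$ is the total $d$-length traversed backward.

Suppose some walk has cost below $q\mu\lambda$, and take one with the fewest jumps. If it has jumps in both directions, then a forward jump over $a=[u,v]$ is followed, with no jump in between, by a backward jump over $a'=[u',v']$. Here, positions are taken in the lift of the walk to $\Z$. Replace this part by a monotone walk without jumps from $u$ to $u'$. Then $B$ decreases by at least $y(\max\{u,u'\},\max\{v,v'\})$. This interval contains $a$ or $a'$, so the decrease is at least $1-x(a)-x(a')$, which is the sum of the two discounts. This contradicts the choice of the walk.

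If all jumps are backward, the discounts add up to at most $B$, and the cost is at least $q\mu N\ge q\mu\lambda$. If all jumps are forward, let $F$ be the multiset of their arcs. Every edge is traversed backward at least $(\ell_i-q)^+$ times. The cost minus $q\mu\lambda$ equals $B+x(F)-s\mu$, which is non-negative by \eqref{eq:family} and \eqref{eq:trivial}. Hence $w$ and $w'$ exist.

\textbf{Marking edges.}
Use the edge lengths $w/\mu$ with probability $\mu$, and $w'/\lambda$ with probability $\lambda$. The ring becomes a circle of circumference $p$ or $p+1$. Place marks on it at unit distances with a uniformly random offset. We obtain a random multiset of $p$ or $p+1$ edges with two properties. First, the expected multiplicity of each edge is its value $d$. Second, each arc $a$ of length below $k$ is unmarked with probability at most $x(a)$. Indeed, this probability is $(\mu-w(a))^++(\lambda-w'(a))^+$, and we can apply \eqref{eq:split} and $1-y(a)\le x(a)$.

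\textbf{Uncrossing.}
Among all distributions with these two properties, choose one that minimizes the expected number of unmarked arcs of length below $k$. Let $a$ and $\bar a$ be the two arcs between a pair of nodes. We claim that one of them is always marked. Otherwise, the support contains multisets $M\subseteq a$ and $M'\subseteq\bar a$, say with $|M|\ge|M'|\ge2$. Deal their marks in cyclic order alternately to two new multisets. If the number of marks is odd, one pair of consecutive marks goes to the same multiset, and we choose this pair within $M$.

The sizes and the total multiplicities are preserved. An arc with at least two marks meets both new multisets, unless its marks are exactly the exceptional pair, in which case it missed $M'$. So no arc meets fewer multisets than before, and $a$ now meets both. Moving a small probability from $M$ and $M'$ to the new multisets contradicts minimality.

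Now delete the marked edges and partition the nodes into the components of the ring. By the claim, every pair $u,v$ is joined with probability at most $x_{uv}$. The ends of an edge of the ring are separated only if it is marked, which has probability at most $d_{uv}$. So equality holds for these edges.

\textbf{The case $N<2$.}
If $N=0$, take a single set. Otherwise, all distances on the ring are at most $N/2$, so scaling them by $2/N$ gives a metric point with $N=2$. The argument above applies to this point, as it does not use \eqref{eq:family} when $\lambda=0$. Use the resulting partition with probability $N/2$ and a single set otherwise. \qed

\end{document}
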